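\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\title{Deep Residual Networks Beyond the Explosion Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the diffusive scaling regime, a residual network with a smooth activation such as GELU or SiLU is described at large depth by a stochastic differential equation with a quadratic It\^o correction. This equation explodes, while the network still returns an output. We determine that output and the information it carries. We first show that an input $x$ whose limiting trajectory explodes at time $\tau(x)<1$ produces, after $L$ layers, an output of norm $\exp\big((\lambda(1-\tau(x))+o(1))\sqrt L\big)$, with $\lambda$ explicit. We then solve the resulting inverse problem. In every width, the function $\tau$ determines the Jacobian process that drives backpropagation, exactly up to a depth-dependent rotation fixing $(1,\dots,1)$. In width two and without biases, the entire Brownian path of the weights can be recovered to any accuracy from the orders of magnitude of finitely many outputs, whose number does not depend on the depth.
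\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A residual network (ResNet) \cite{He} transforms its input by adding one correction per layer. With $L$ layers of width $d$, its hidden states are
\begin{equation}\label{eq:resnet}
h^{(L),x}_0=x,\qquad h^{(L),x}_{k+1}=h^{(L),x}_k+\sigma\big(A^{(L)}_kh^{(L),x}_k+b^{(L)}_k\big),\qquad 0\le k<L,
\end{equation}
where the activation $\sigma$ acts on each coordinate.

Cont, Rossier and Xu \cite{CRX}, following Peluchetti and Favaro \cite{PF}, study the regime in which the weights are increments of an It\^o process. For independent Gaussian weights of variance $q_A^2/L$ and no biases, their limit as $L\to\infty$ is the stochastic differential equation (SDE)
\begin{equation}\label{eq:intro}
\dd H_t=\dd W^A_t\,H_t+\tfrac12\sigma''(0)\,q_A^2\,\norm{H_t}^2\,\one\,\dd t,\qquad \one=(1,\dots,1)^\top .
\end{equation}
The It\^o correction is its only nonlinear term. For $\tanh$ this term vanishes, and the limiting output retains a single $d\times d$ matrix from the whole path $W^A$. For GELU, SiLU and softplus it does not vanish, and the solution can explode. This possibility is noted in \cite{PF}, and the moment assumptions of \cite[Theorem 3]{CRX} exclude it.

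The network \eqref{eq:resnet}, however, has an output for every input. This raises the question addressed here. \emph{What does a deep ResNet compute once its limit has exploded, and how much of its weights survives in the result?} One might expect that nothing survives, since all such outputs turn out to point in the same direction. In fact their sizes alone describe the network at every depth.

{\bf Contributions.}
We first extend the deep network limit past the explosion time $\tau(x)$ (Theorem~\ref{thm:clock}):
\[
L^{-1/2}\log\big(1+\norm{h^{(L),x}_L}\big)\longrightarrow\lambda\,(1-\tau(x))_+\qquad\text{in probability}.
\]
The size of the output therefore records the depth at which the explosion occurred.

Our main result (Theorem~\ref{thm:main}) identifies the information contained in $\tau$. Let $J_t$ be the Jacobian of the hidden state with respect to the input. Two networks have the same explosion times if and only if $\widetilde J_t=R_tJ_t$ at every depth $t$, where $R_t$ is a rotation fixing $\one$. Biases and unknown trends in the weights are allowed. It is enough to observe inputs in an arbitrarily thin neighborhood of one half-line. Corollary~\ref{cor:finite} deduces a statement for networks of finite depth, with a number of queries independent of $L$.

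{\bf Outline.}
Section~\ref{sec:setup} sets up the model and its explosion time. Section~\ref{sec:clock} describes the hidden state after the explosion. Section~\ref{sec:ident} solves the inverse problem and compares the solution with earlier work on identifiability.

{\bf Notations.}
We write $\norm{\cdot}$ for the Euclidean or Hermitian norm and the associated operator norm. The product $x\cdot y=\sum_i x_iy_i$ is bilinear, also on $\mathbb C^d$. We set $e=\one/\sqrt d$ and denote by $\mathcal R$ the group of real orthogonal matrices fixing $e$. The entries of a matrix $E$ form the vector $\mathrm{vec}\,E$, and $\norm{\cdot}_\alpha$ is the $\alpha$-H\"older seminorm of a path. Positive constants $c,C$ may change from line to line.

\section{The diffusive scaling regime}\label{sec:setup}

\subsection{Weights and activation function}

Fix $d\ge2$. We work in Scaling regime 2 of \cite{CRX} with isotropic noise:
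\begin{equation}\label{eq:weights}
A_k^{(L)}=L^{-1}\overline A_{k/L}+W^A_{(k+1)/L}-W^A_{k/L},\qquad
b_k^{(L)}=L^{-1}\overline b_{k/L}+W^b_{(k+1)/L}-W^b_{k/L}.
\end{equation}
The trends $\overline A,\overline b$ are deterministic and continuous on $[0,1]$. The entries of $W^A$ and $W^b$ are independent Brownian motions, with variances $q_A^2t$ and $q_b^2t$ respectively, where $q_A>0$ and $q_b\ge0$. The usual Gaussian initialization is the case of zero trends.

\begin{ass}[Activation function]\label{ass:act}
The function $\sigma$ is $\mathcal C^3$, with $\sigma'$ and $\sigma'''$ bounded, $\sigma(0)=0$, $\sigma'(0)=1$ and $\sigma''(0)>0$. Moreover $\sigma(z)+\sigma(-z)>0$ for $z>0$, and
\[
\sigma_\infty:=\lim_{z\to\infty}\frac{\sigma(z)+\sigma(-z)}{2z}\quad\text{exists and is positive}.
\]
\end{ass}

This assumption is in force throughout. GELU, SiLU and centered softplus, evaluated at $2z$ so that $\sigma'(0)=1$, are $z+z\,\mathrm{erf}(\sqrt2z)$, $z+z\tanh z$ and $z+\log\cosh z$. All three satisfy it with $\sigma_\infty=1$.

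\subsection{The limit equation and its explosion time}

Set $\kappa=\frac12\sigma''(0)q_A^2\sqrt d$. The SDE of \cite[Theorem 3]{CRX} becomes
\begin{equation}\label{eq:sde}
\dd H_t=(\dd W^A_t+\overline A_t\dd t)H_t+\dd W^b_t+\big(\overline b_t+\tfrac12\sigma''(0)q_b^2\one\big)\dd t+\kappa\norm{H_t}^2e\,\dd t,\qquad H_0=x.
\end{equation}
Without its last term, the equation is affine. It then has a solution $M_tx+\beta_t$, where $M_t$ is the invertible matrix given by $\dd M_t=(\dd W^A_t+\overline A_t\dd t)M_t$ and $M_0=I$. Variation of constants gives
\begin{equation}\label{eq:pathwise}
H^x_t=M_t\xi^x_t+\beta_t,\qquad \dot\xi^x_t=\kappa\norm{M_t\xi^x_t+\beta_t}^2M_t^{-1}e,\qquad \xi_0^x=x .
\end{equation}
This ordinary differential equation defines $H^x$ for all $x$ simultaneously, up to an \emph{explosion time} $\tau(x)\in(0,1]\cup\{\infty\}$. The value $\infty$ means that the solution exists on $[0,1]$.

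If $\tau=\tau(x)\le1$, then $\xi^x$ is unbounded, so $\int_0^\tau\norm{H^x_t}^2\dd t=\infty$. By continuity of $M$, the ratio $\xi^x_t/\int_0^t\kappa\norm{H_r^x}^2\dd r$ tends to $M_\tau^{-1}e$. Hence
\begin{equation}\label{eq:direction}
\norm{H^x_t}\to\infty\quad\text{and}\quad H^x_t/\norm{H^x_t}\to e\qquad\text{as }t\uparrow\tau(x).
\end{equation}

\section{Deep network limit beyond the explosion time}\label{sec:clock}

\subsection{Growth of the hidden state}

We begin with the intuition. Equation \eqref{eq:sde} comes from expanding $\sigma$ at $0$, which is accurate while $\norm{h_k}\ll\sqrt L$. The explosion carries the hidden state to size $\sqrt L$ within $o(L)$ layers. Beyond that size, only the slopes of $\sigma$ at infinity matter. Each further layer then multiplies the norm by about $1+\lambda/\sqrt L$ on average.

\begin{thm}[Limit beyond the explosion time]\label{thm:clock}
Let $\lambda=q_A\sigma_\infty\sqrt{2d/\pi}$. For every $x\in\R^d$,
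\[
\sup_{0\le t\le1}\Big|L^{-1/2}\log\big(1+\norm{h^{(L),x}_{\lfloor Lt\rfloor}}\big)-\lambda\,(t-\tau(x))_+\Big|\longrightarrow0
\]
in probability as $L\to\infty$. On the event $\{\tau(x)\le1\}$, the direction of $h^{(L),x}_L$ converges to $e$ in probability.
\end{thm}

The limit theorems in \cite{CRX,PF}, and the stopped convergence in \cite{Hayou} for a related architecture, describe the network only before an explosion. The explosion studied in \cite{Marion} has a different cause, namely weights larger than the diffusive scale.

\subsection{Detailed proof}

\begin{proof}[Proof of Theorem~\ref{thm:clock}]
We drop the superscripts and write $\E_k$ for the conditional expectation given the Brownian motions up to time $k/L$.

\step{Step 1: Before the explosion.}
Fix $R>0$. On $\{\norm{h_k}\le R\}$, Taylor's formula writes $h_{k+1}-h_k$ as the Euler--Maruyama increment of \eqref{eq:sde} plus an error $D_k$. Each coordinate of $D_k$ is a multiple of the centered square of a conditionally Gaussian variable of variance $O(L^{-1})$, plus a term of conditional $L^2$ norm $O(L^{-3/2})$. Thus
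\[
\norm{\E_kD_k}\le C_RL^{-3/2},\qquad \E_k\norm{D_k}^2\le C_RL^{-2}.
\]
By Doob's inequality, the partial sums of $D_k1_{\{\norm{h_k}\le R\}}$ tend to zero uniformly in $L^2$.

Stop $h$ and $H$ when either leaves the ball of radius $R$, on which the coefficients are Lipschitz. The Doob and Gr\"onwall inequalities show that the stopped difference tends to zero uniformly in $L^2$. This is the localized estimate of \cite{Higham,CRX}, and it needs no moment assumption. Letting $R\to\infty$, we obtain for each $t\le1$
\begin{equation}\label{eq:local}
\max_{k\le Lt}\norm{h_k-H_{k/L}}\to0\quad\text{in probability on }\{\tau>t\}.
\end{equation}
This proves the theorem on $\{\tau=\infty\}$.

\step{Step 2: Equations for the size and the direction.}
Let $\overline\sigma(r)=\E\,\sigma(rZ)$, with $Z$ standard normal. Assumption~\ref{ass:act} gives $c\min(r^2,r)\le\overline\sigma(r)\le Cr$ for $r\geq 0$, and $\overline\sigma(r)/r\to\sigma_\infty\sqrt{2/\pi}$ as $r\to\infty$. Put $\langle h\rangle=(1+\norm h^2)^{1/2}$ and
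\[
\ell_k=\log\langle h_k\rangle,\qquad\theta_k=\frac{e\cdot h_k}{\langle h_k\rangle},\qquad
\mu_k=\frac{\sqrt d}{\langle h_k\rangle}\,\overline\sigma\Big(L^{-1/2}\big(q_A^2\norm{h_k}^2+q_b^2\big)^{1/2}\Big).
\]
We always have $0\le\mu_k\le CL^{-1/2}$. In addition,
\begin{equation}\label{eq:mu}
\mu_k\ge\frac cL\min(\langle h_k\rangle,\sqrt L)\ \text{ if }\langle h_k\rangle\ge2,\qquad
\sqrt L\,\mu_k=\lambda+o(1)\ \text{ uniformly on }\{\langle h_k\rangle\ge L\}.
\end{equation}
Define $V_k\in\R^2$ by $V_0=0$ and
\begin{equation}\label{eq:lt}
(\ell_{k+1}-\ell_k,\ \theta_{k+1}-\theta_k)=\mu_k\,(\theta_k,\ 1-\theta_k^2)+V_{k+1}-V_k.
\end{equation}
With $\zeta_k=\norm{A_k}+\norm{b_k}$, the Lipschitz property of $\sigma$ gives
\[
\norm{h_{k+1}-h_k}\le C\zeta_k\langle h_k\rangle,\qquad \E_k[h_{k+1}-h_k]=\langle h_k\rangle\big(\mu_ke+O(L^{-1})\big).
\]
As a function of $h$, the pair $(\ell,\theta)$ has derivatives of order $j=1,2$ bounded by $C\langle h\rangle^{-j}$. Its derivative in the direction $e$ is $(\theta,1-\theta^2)/\langle h\rangle$. Consider the event $\{\max_k\zeta_k\le c\}$, whose probability tends to one. On it, $V_{k+1}-V_k$ equals a martingale increment with fourth moment $O(L^{-2})$, plus $O(L^{-1}+\zeta_k^2)$.

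By Burkholder's inequality and Kolmogorov's criterion, the $\frac15$-H\"older constants of $k/L\mapsto V_k$ are tight. So for each $\epsilon\in(0,\frac18)$ there is $\Lambda$ such that, for large $L$ and with probability at least $1-\epsilon$,
\begin{equation}\label{eq:modulus}
\norm{V_k-V_j}\le\epsilon+\Lambda|k-j|/L\qquad\text{for all }j,k.
\end{equation}

\step{Step 3: After the explosion.}
Assume \eqref{eq:modulus}. Choose $R\ge1/\epsilon$ with $c\epsilon R\ge\Lambda$, where $c$ is the constant in \eqref{eq:mu}, and let $L\ge\max(R^2,\Lambda/\epsilon)$. Suppose that at some layer $k_0$
\begin{equation}\label{eq:entry}
\langle h_{k_0}\rangle\ge2R,\qquad\theta_{k_0}\ge1-\epsilon .
\end{equation}
With $\Sigma_k=\sum_{k_0\le i<k}\mu_i$, we claim that for all $k\ge k_0$
\begin{equation}\label{eq:induction}
\theta_k\ge1-3\epsilon,\qquad\ell_k\ge\log R+(1-4\epsilon)\Sigma_k .
\end{equation}
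Suppose this holds before $k$. Then $\epsilon\mu_i\ge\Lambda/L$ for $k_0\le i<k$, and summing \eqref{eq:lt} gives the bound on $\ell_k$. Let $j\le k$ be the last index with $\theta_j\ge1-\epsilon$. If $j<k$, then $1-\theta_i^2\ge\epsilon$ for $j<i<k$, so
\[
\theta_k\ge1-\epsilon+(k-j-1)\Lambda/L-\epsilon-(k-j)\Lambda/L\ge1-3\epsilon.
\]
This proves the claim.

By \eqref{eq:mu} and \eqref{eq:induction}, the sequence $\Sigma_k$ spends at most $CL\exp(-n/2)/R+C\sqrt L$ steps in $[n,n+1)$. Hence $\langle h_k\rangle\ge L$ whenever $k-k_0\ge CL/R+C\sqrt L\log L$. Using \eqref{eq:mu}, \eqref{eq:lt} and \eqref{eq:modulus} once more, we get uniformly in $k\ge k_0$
\begin{equation}\label{eq:growth}
\big|L^{-1/2}(\ell_k-\ell_{k_0})-\lambda(k-k_0)/L\big|\le C\epsilon+o(1).
\end{equation}

\step{Step 4: Conclusion.}
On $\{\tau\le1\}$, \eqref{eq:direction} provides a measurable rational time $t_0\in(\tau-\epsilon,\tau)$ at which $H$ satisfies the two inequalities in \eqref{eq:entry} strictly. Set $k_0=\lfloor Lt_0\rfloor$. By \eqref{eq:local}, the probability that $\tau\le1$ and \eqref{eq:entry} fails tends to zero, and $\max_{k\le k_0}\ell_k$ is tight. Step 3 is pathwise, so it applies to this random index. Both assertions follow from \eqref{eq:induction} and \eqref{eq:growth} by letting $L\to\infty$ and then $\epsilon\to0$.
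\end{proof}

\section{Identification of the backpropagation dynamics}\label{sec:ident}

By Theorem~\ref{thm:clock}, the outputs of a very deep network reveal the function $\tau\wedge1$. We now determine what this function says about the layers.

\subsection{The Jacobian process}

Fix a reference input $x_0$. For $t<\tau(x_0)$, the Jacobian $J_t=\nabla_xH^x_t|_{x=x_0}$ solves
\[
\dd J_t=\big(\dd W^A_t+\overline A_t\dd t+2\kappa\,e\,(H^{x_0}_t)^\top\dd t\big)J_t,\qquad J_0=I.
\]
This is the process of \cite[Theorem 5]{CRX}, where the backpropagated gradients are shown to converge to $J_1J_t^{-1}$ under moment assumptions. For any other input $x$, put $X_t=\kappa J_t^{-1}(H^x_t-H^{x_0}_t)$. Expanding the square in \eqref{eq:pathwise} gives
\begin{equation}\label{eq:ode}
\dot X_t=(Y_t\cdot Y_t)\,J_t^{-1}e,\qquad Y_t:=J_tX_t,\qquad X_0=\kappa(x-x_0).
\end{equation}
So the Jacobian along one trajectory determines all explosion times smaller than $\tau(x_0)$. The equation for $X$ does not change when $J_t$ is replaced by $R_tJ_t$ with $R_t\in\mathcal R$. The next theorem shows that nothing else is lost.

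\subsection{The explosion times determine the Jacobian process}

\begin{thm}[Identification]\label{thm:main}
Consider two networks of the form \eqref{eq:weights} with the same $d$, $\sigma$ and $q_A$, and mark the second by tildes. Their trends and bias variances may differ, and their Brownian motions may be coupled in any way. Fix $x_0\in\R^d$. Almost surely, for every $T\in(0,1]$ with $T<\tau(x_0)\wedge\widetilde\tau(x_0)$, the following are equivalent:
\begin{itemize}
\item[(i)] $\tau\wedge T=\widetilde\tau\wedge T$ on some open set containing the half-line $x_0+(0,\infty)\one$;
\item[(ii)] $\tau\wedge T=\widetilde\tau\wedge T$ on $\R^d$;
\item[(iii)] $\widetilde J_tJ_t^{-1}\in\mathcal R$ for all $t\in[0,T]$.
\end{itemize}
\end{thm}

In particular, the explosion times determine the singular values of the Jacobian $J_tJ_s^{-1}$ between any two depths $s,t\le T$. When $d=2$ the group $\mathcal R$ is finite, so by continuity (iii) means $\widetilde J=J$.

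Without biases, $H^0\equiv0$, and we may take $x_0=0$ and $T=1$.

\begin{cor}[Reconstruction from finitely many outputs]\label{cor:finite}
Let $q_b=0$, $\overline b=0$ and $x_0=0$. Define the continuous process $\mathcal I$ on $[0,1]$ by
\[
\mathcal I_t=W^A_t\quad\text{if }d=2,\qquad\mathcal I_t=(J_t^\top J_t,\ J_t^{-1}\one)\quad\text{if }d\ge3.
\]
Then $\tau\wedge1$ and $\mathcal I$ generate the same $\sigma$-field, up to null sets. For every $\epsilon>0$ there are deterministic inputs $x_1,\dots,x_n$ and a continuous map $F$ from $\R^n$ to continuous paths such that, for all large $L$,
\[
\mathbb P\Big(\sup_{0\le t\le1}\norm{F(y^{(L)})_t-\mathcal I_t}>\epsilon\Big)<\epsilon,\qquad y^{(L)}_i:=L^{-1/2}\log\big(1+\norm{h^{(L),x_i}_L}\big).
\]
\end{cor}

Since $F$ is continuous, the output norms need only be known up to factors $\exp(o(\sqrt L))$.

\begin{rmk}
For $d\ge3$ the ambiguity does occur within the model. Take a network without biases and a smooth deterministic path $R_t\in\mathcal R$ with $R_0=I$. The network with Brownian motion $\int R_t\,\dd W^A_tR_t^\top$ and trend $R_t\overline A_tR_t^\top+\dot R_tR_t^\top$ has Jacobian $R_tJ_t$ at $x_0=0$.
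\end{rmk}

\begin{rmk}
Our argument uses inputs that explode. It does not decide whether the map $x\mapsto H^x_1$ on $\{\tau=\infty\}$ already determines $J$ up to $\mathcal R$. It also gives no bound on $n$ in Corollary~\ref{cor:finite}.
\end{rmk}

The idea of the proof is to follow the hypersurface $\{\tau=t\}$ as $t$ varies. Its speed supplies one function of $t$, and its tilt supplies $d-1$. The small-scale fluctuations of the tilt reveal a Riemannian metric on the hypersurface, which supplies $d(d-1)/2$. The variation of the volume element of that metric supplies another $d-1$. These add up to $d^2-\dim\mathcal R$ functions, and we show that they are local coordinates on the space of paths $J$ modulo $\mathcal R$.

\subsubsection{Connection with earlier work on identifiability}

At fixed depth, identifiability is known for generic $\tanh$ networks \cite{Fefferman,VB}, for classes of ReLU networks \cite{RK,GM}, and for generic polynomial residual networks \cite{DMK}. These results concern the exact function of a finite network, and they need not survive the large depth limit. Indeed, for $\tanh$ the diffusive limit is the affine map $M_1x+\beta_1$. Reading the weights from singularities goes back to Fefferman \cite{Fefferman}, who uses the complex poles of the activation. Here the activation may be entire, and the singularities are real and are created by the limit.

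In rough path theory, a Brownian path is determined by its signature \cite{LQ}, and a weakly geometric rough path is determined by it up to tree-like equivalence \cite{BGLY}. The observation there consists of all iterated integrals, to which we do not have access. Bailleul and Diehl \cite{BD} recover the driver of a given equation from its flow over short time intervals. For a network, this amounts to observing hidden layers. Theorem~\ref{thm:main} uses one scalar function, read from the last layer.

The proof borrows several methods. Step 2 is the Lyapunov--Perron construction of a stable manifold. The four invariants of Step 4 are suggested by the resonant terms of non-stationary normal forms \cite{GK}. Step 6 uses the principle that a sufficiently rough driver determines its coefficient \cite{FS}. Step 7 is layer stripping, as in inverse scattering \cite{SWG}.

\subsection{Proofs}

\subsubsection{Preliminary result}

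We reduce Theorem~\ref{thm:main} to a deterministic statement. Fix $\alpha=9/20$ and set
\[
\varphi(y)=(3-y)_+^2-3(2-y)_+^2+3(1-y)_+^2,\qquad
\Xi_\eta(t)=\eta^{-1/2}\Big(\int_t^{t+3\eta}\varphi\Big(\frac{\rho-t}{\eta}\Big)\dd J_\rho\Big)J_t^{-1}.
\]
Note that $\varphi(0)=\varphi(3)=0$. Integrals of $\mathcal C^1$ functions against continuous paths are defined by integration by parts.

\begin{defn}[Diffusive path]\label{def:diff}
Let $v>0$. An $\alpha$-H\"older path $J:[0,T]\to GL_d(\R)$ with $J_0=I$ is \emph{$v$-diffusive} if, for almost every $t\in(0,T)$,
\[
\lim_{n\to\infty}\frac1n\sum_{i=1}^n\big(\mathrm{vec}\,\Xi_{2^{-i}}(t)\big)\big(\mathrm{vec}\,\Xi_{2^{-i}}(t)\big)^\top=vI_{d^2}.
\]
The finitely many terms with $t+3\cdot2^{-i}>T$ are omitted.
\end{defn}

\begin{prop}[Pathwise identification]\label{prop:det}
Let $J$ and $\widetilde J$ be $v$-diffusive on $[0,T]$. Let $\tau$ and $\widetilde\tau$ be the corresponding explosion times of \eqref{eq:ode}, as functions of $X_0$. If $\tau\wedge T=\widetilde\tau\wedge T$ on an open set $\mathcal U\supset(0,\infty)e$, then $\widetilde J_tJ_t^{-1}\in\mathcal R$ for all $t\le T$.
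\end{prop}

\begin{proof}
There are seven steps. Steps 1--4 construct the level sets of $\tau$ and four invariants, for $J$ close to the constant path $I$. Step 5 shows that the invariants determine $J$ modulo $\mathcal R$. Step 6 shows that the level sets determine the invariants. Step 7 removes the smallness assumption.

Choose orthonormal coordinates in which $e$ is the first basis vector. Write $h=(h_1,h_\perp)$, and split a matrix into blocks $E_{11},E_{1\perp},E_{\perp1},E_{\perp\perp}$. We will use the row vector
\[
\psi(E)=E_{1\perp}+\tfrac23E_{\perp1}^\top
\]
and the following symmetry of \eqref{eq:ode}:
\begin{equation}\label{eq:scaling}
t\mapsto\delta J_rX_{r+\delta t}\quad\text{solves \eqref{eq:ode} for the path}\quad t\mapsto J_{r+\delta t}J_r^{-1}.
\end{equation}

Let $\mathcal E$ be the Banach space of complex matrix-valued $\alpha$-H\"older paths on $[0,1]$ that vanish at $0$. In Steps 1--6 we assume $J-I\in\mathcal E$ and $\eps:=\norm{J-I}_\alpha<\eps_0$, where $\eps_0$ is small and depends only on $d$. In Steps 1--5, $J$ and $X$ may be complex, and all constants depend only on $d$.

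\step{Step 1: Coordinates adapted to the explosion.}
On the cone $\norm{h_\perp}<|h_1|$, define the holomorphic function
\[
\Theta(h)=\frac1\varrho\arctan\frac\varrho{h_1}=\frac1{h_1}-\frac{h_\perp\cdot h_\perp}{3h_1^3}+\cdots,\qquad\varrho^2=h_\perp\cdot h_\perp .
\]
It satisfies $(h\cdot h)\partial_1\Theta=-1$, so it is the time to explosion when $J\equiv I$. The map $\chi(h)=(\Theta(h),h_\perp)$ is injective. For $u\ne0$ and $|u|\norm w<\frac12$, its inverse is
\[
\chi^{-1}(u,w)=(\varrho\cot(\varrho u),\,w)=\Big(\frac1u-\frac u3\,w\cdot w+\cdots,\ w\Big),\qquad\varrho^2=w\cdot w .
\]
We label solutions by $z=(u,w)=\chi(X_0)$ and set
\[
\tau_r(z)=r+\Theta(Y_r),\qquad p_r(z)=(Y_r)_\perp .
\]
When $J\equiv I$, we have $(\tau_r,p_r)=(u,w)$ for all $r$.

Let $0\le r<t\le1$, $s=t-r$ and $r\le r'\le r+s/2$. Suppose that $(\tau_r,p_r)=(\tau,p)$ lies in the box
\begin{equation}\label{eq:box}
|\tau-t|\le s/4,\qquad\norm p\le1/(4s).
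\end{equation}
We claim that the solution continues to time $r'$ and that $(\tau_{r'},p_{r'})=(\tau+f,\,p+g)$, where $f,g$ are holomorphic in $(\tau,p,J)$ and
\begin{equation}\label{eq:fg}
\norm{\partial_\tau^i\partial_p^jf}\le C\eps s^{1+\alpha-i+j},\qquad\norm{\partial_\tau^i\partial_p^jg}\le C\eps s^{-1+\alpha-i+j}\qquad(i+j\le2).
\end{equation}

To see this, apply \eqref{eq:scaling} with $\delta=s$. Then $(f/s,sg)$ becomes a function of $((\tau-t)/s,sp)$ and of the time-rescaled path $E_\rho=J_\rho J_r^{-1}-I$, whose supremum norm is at most $C\eps s^\alpha$. For $E=0$ this function vanishes. The corresponding rescaled solutions stay in a fixed compact subset of the cone, even if $1/4$ is replaced by $1/3$ in \eqref{eq:box}. Solutions depend holomorphically on their data and coefficients. So the function is holomorphic and bounded on this larger box, for $E$ in a fixed ball of the supremum norm. Cauchy's estimates give \eqref{eq:fg}.

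Let $f^{\rm lin},g^{\rm lin}$ be the parts linear in $E$. They obey \eqref{eq:fg}, and the remainders $f-f^{\rm lin}$ and $g-g^{\rm lin}$ obey it with an additional factor $\eps s^\alpha$. For smooth $E$ we have $\dot Y=\dot E(I+E)^{-1}Y+(Y\cdot Y)e$. Therefore
\[
(f^{\rm lin},g^{\rm lin})=\int_r^{r'}D\chi(y_\rho)\,\dd E_\rho\,y_\rho,\qquad y_\rho=\chi^{-1}(\tau-\rho,p).
\]
This formula extends to continuous $E$ by density. Its Taylor expansion at $p=0$ is
\begin{equation}\label{eq:lin}
\begin{aligned}
f^{\rm lin}&=-\int_r^{r'}\Big[(\tau-\rho)\,\dd E_{11}+(\tau-\rho)^2\,\psi(\dd E)\,p\Big]+O(\norm p^2),\\
g^{\rm lin}&=\int_r^{r'}\Big[\Big(\frac1{\tau-\rho}-\frac{\tau-\rho}3\,p\cdot p\Big)\dd E_{\perp1}+\dd E_{\perp\perp}\,p\Big]+O(\norm p^4).
\end{aligned}
\end{equation}

\step{Step 2: Level sets of the explosion time.}
Fix $t\in(0,1]$ and $w\in\mathbb C^{d-1}$ with $\norm w<1/(16t)$. Put $s_n=2^{-n}t$, $r_n=t-s_n$, $\hat\tau_n=(\tau_{r_n}-t)/s_n$ and $\hat p_n=s_np_{r_n}$. Step 1 gives
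\begin{equation}\label{eq:saddle}
\hat\tau_{n+1}=2(\hat\tau_n+\hat f_n),\qquad\hat p_{n+1}=\tfrac12(\hat p_n+\hat g_n).
\end{equation}
Here $\hat f_n,\hat g_n$ are functions of $(\hat\tau_n,\hat p_n)$, with $\mathcal C^1$ norm at most $C\eps s_n^\alpha$ on the box $\max(|\hat\tau|,\norm{\hat p})\le\frac14$. A sequence in the box of radius $\frac18$ is an orbit with $\hat p_0=tw$ if and only if
\[
\hat\tau_n=-\sum_{j\ge n}2^{n-j}\hat f_j,\qquad\hat p_n=2^{-n}tw+\sum_{j<n}2^{j-n}\hat g_j .
\]
For small $\eps_0$, the right-hand sides define a contraction of the set of such sequences, in the supremum norm. Its unique fixed point is holomorphic in $(w,J)$.

Define $U(t,w)=t(1+\hat\tau_0)$ and $z_t=(U(t,w),w)$. The fixed point equations and \eqref{eq:fg} give, for all $r<t$ and $s=t-r$,
\begin{equation}\label{eq:leaf}
|\tau_r(z_t)-t|\le C\eps s^{1+\alpha},\qquad\norm{p_r(z_t)}\le\norm w+C\eps s^{\alpha-1}.
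\end{equation}
Hence the solution labeled $z_t$ exists on $[0,t)$ and satisfies $\norm{Y_r}\ge c/s$. It explodes exactly at time $t$. By uniqueness, $U$ is real when $J$ and $w$ are real.

The construction commutes with the scaling \eqref{eq:scaling} at $r=0$. We may therefore assume $t\in[\frac14,1]$ in the estimates of Steps 3, 4 and 6. In the maximum norm, the $n$-th map in \eqref{eq:saddle} has Lipschitz constant at most $2(1+C\eps s_n^\alpha)$. The first $n$ of these constants have product at most $C2^n$. Consequently, for a small $c$, the map $(\tau_r,p_r)$ is holomorphic and satisfies \eqref{eq:box} on the ball
\[
B_r=\{z:\norm{z-z_t}<cs\}.
\]

\step{Step 3: Derivatives along the level sets.}
Define
\[
N_r=\partial_u\tau_r,\qquad\pi_r=\frac{\partial_w\tau_r}{N_r},\qquad\mathsf D_r\phi=\partial_w\phi-(\partial_u\phi)\pi_r,\qquad K_r=\mathsf D_rp_r,\qquad\Gamma_r=\mathsf D_r\log\det K_r .
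\]
The operator $\mathsf D_r$ differentiates along the level sets of $\tau_r$. We claim that, after decreasing $c$ a fixed number of times, the following holds on $B_r$ for $r\le r'\le r+s/2$:
\begin{equation}\label{eq:incr}
\norm{\phi_{r'}-\phi_r}\le C\eps s^{m+\alpha}\qquad\text{for }(\phi,m)\in\{(\tau,1),\,(\pi,2),\,(K,0),\,(\Gamma,1)\}.
\end{equation}

For $\tau$ this is \eqref{eq:fg}. Cauchy's estimates then give $|N_{r'}-N_r|\le C\eps s^\alpha$, and summing over dyadic steps gives $|N_r-1|\le C\eps$. They also bound $\partial_up_r$ and $\partial_up_{r'}$ by $Cs^{-2}$. Since $\mathsf D_r\tau_r=0$, the chain rule yields
\begin{equation}\label{eq:recursion}
\pi_{r'}-\pi_r=\frac{f_pK_r}{N_{r'}},\qquad K_{r'}=(I+g_p)K_r-(\partial_up_{r'})(\pi_{r'}-\pi_r),
\end{equation}
where subscripts on $f,g$ denote partial derivatives. By \eqref{eq:fg}, $\norm{K_{r'}-K_r}\le C\eps s^\alpha\norm{K_r}$. As $K_0=I$, we get $\norm{K_r-I}\le C\eps$. This proves \eqref{eq:incr} for $K$ and $\pi$. It also bounds $\partial_uK_r$ and $\partial_uK_{r'}$ by $C/s$.

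For $\Gamma$, note that $z\mapsto(\tau_r,p_r)$ has Jacobian determinant $N_r\det K_r$. Therefore
\[
\frac{\det K_{r'}}{\det K_r}=\frac{\det(I+D(f,g))}{1+f_\tau+f_pP},\qquad P:=\frac{\partial_up_r}{N_r}=O(s^{-2}).
\]
The numerator is a function of $(\tau_r,p_r)$. By \eqref{eq:fg} it equals $1+O(\eps s^\alpha)$, and its $p$-derivative is $O(\eps s^{1+\alpha})$. So its $\mathsf D_r$-derivative is $O(\eps s^{1+\alpha})$.

For the denominator, direct differentiation gives
\[
\mathsf D_rN_r=N_r\partial_u\pi_r,\qquad \mathsf D_r\partial_up_r=\partial_uK_r+(\partial_up_r)\partial_u\pi_r .
\]
Hence $\mathsf D_rP=\partial_uK_r/N_r=O(s^{-1})$. The three terms $\mathsf D_rf_\tau$, $(\mathsf D_rf_p)P$ and $f_p\mathsf D_rP$ are thus all $O(\eps s^{1+\alpha})$. Finally,
\[
\Gamma_{r'}-\Gamma_r=\mathsf D_r\log\frac{\det K_{r'}}{\det K_r}-(\pi_{r'}-\pi_r)\,\partial_u\log\det K_{r'}=O(\eps s^{1+\alpha}),
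\]
which completes the proof of \eqref{eq:incr}.

\step{Step 4: Four invariants.}
Let $(\phi,m)$ be as in \eqref{eq:incr}. In each case $\partial_u^{m+1}\phi_0=0$. Apply Cauchy's estimates to \eqref{eq:incr} and sum over dyadic steps. The limits
\[
\phi^{[j]}(t,w)=\lim_{r\uparrow t}\partial_u^j\phi_r(z_t),\qquad 0\le j\le m,
\]
exist, and after one more decrease of $c$,
\begin{equation}\label{eq:approx}
\norm{\phi^{[j]}(t,w)-\partial_u^j\phi_r(z_t)}\le C\eps s^{m-j+\alpha},\qquad\sup_{B_r}\norm{\partial_u^{m+1}\phi_r}\le C\eps s^{\alpha-1}.
\end{equation}
The limits are uniform, hence holomorphic in $(w,J)$.

We next compare two times $t,t'$ with $\eta=|t'-t|$ small, at the same $w$. By \eqref{eq:leaf}, $z_{t'}\in B_0$. Suppose that $z_{t'}\in B_r$ and $s\ge C_1\eta$. Since $|N_r-1|\le\frac12$ on $B_r$, \eqref{eq:leaf} gives
\[
|U(t',w)-U(t,w)|\le2|\tau_r(z_{t'})-\tau_r(z_t)|\le2\eta+C\eps s^{1+\alpha}<cs/2,
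\]
provided $C_1$ is large and $\eps_0$ is small. We can thus halve $s$ repeatedly, and we find that $z_{t'}\in B_r$ for some $s$ comparable to $\eta$. Taylor's formula in this ball and \eqref{eq:approx} give
\begin{equation}\label{eq:holder}
\begin{aligned}
\norm{\phi^{[m]}(t',w)-\phi^{[m]}(t,w)}&\le C\eps\eta^\alpha,\\
\phi^{[j]}(t',w)-\phi^{[j]}(t,w)&=\phi^{[j+1]}(t,w)\big(U(t',w)-U(t,w)\big)+O(\eta^{1+\alpha})\qquad(j<m).
\end{aligned}
\end{equation}

Write $N=\tau^{[1]}$, $\Pi=\pi^{[0]}$, $K=K^{[0]}$ and $S=K^\top K$. Since $\tau^{[0]}=t$, \eqref{eq:holder} shows that $U$ is $\mathcal C^1$ in $t$, that $\partial_tU=1/N$, and that $\phi^{[j+1]}=N\partial_t\phi^{[j]}$.

The holomorphic functions $w\mapsto\tau_r(z_t)$ and $w\mapsto\log\det K_r(z_t)$ converge uniformly to $t$ and $\log\det K$. Their derivatives, which must also converge, are
\[
N_r(\pi_r+\partial_wU)\qquad\text{and}\qquad\Gamma_r+(\pi_r+\partial_wU)\,\partial_u\log\det K_r .
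\]
The first gives $\Pi=-\partial_wU$. The second is then $\Gamma_r+O(s^{1+\alpha})$, so $\Gamma^{[0]}=\partial_w\log\det K$. In summary,
\begin{equation}\label{eq:observable}
N=\frac1{\partial_tU},\qquad\pi^{[2]}=-(N\partial_t)^2\partial_wU,\qquad\Gamma^{[1]}=\tfrac12N\partial_t\partial_w\log\det S .
\end{equation}
Our four invariants are
\[
\mathcal O[J](t)=\big(N-1,\ \pi^{[2]},\ S-I,\ \Gamma^{[1]}\big)(t,0),\qquad0<t\le1 .
\]
By \eqref{eq:observable}, they are determined by $U$ and $S$.

Under \eqref{eq:scaling} with $r=0$, the variables $u,\tau$ are divided by $\delta$ and $w,p$ are multiplied by $\delta$. Hence $\mathcal O[J](\delta t)=\mathcal O[J_{\delta\cdot}](t)$, while $\norm{J_{\delta\cdot}-I}_\alpha\le\eps\delta^\alpha$. So \eqref{eq:approx} at $r=0$ gives $\norm{\mathcal O[J](t)}\le C\eps t^\alpha$, and the H\"older bound in \eqref{eq:holder} holds whenever $|t'-t|\le ct$. Setting $\mathcal O[J](0)=0$, we conclude that
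\begin{equation}\label{eq:Obound}
\norm{\mathcal O[J]}_\alpha\le C\eps .
\end{equation}

\step{Step 5: The invariants determine $J$ modulo $\mathcal R$.}
We differentiate $\mathcal O[J](t)$ at $J\equiv I$ in a direction $E\in\mathcal E$. Let $(\tau'_r,p'_r)$ be the first variation of $(\tau_r,p_r)$. Every step is the identity when $J\equiv I$, so $(\tau'_r,p'_r)$ is given by \eqref{eq:lin}, with $(\tau,p)=(u,w)$ and integrals over $[0,r]$. The first variations of $N_r$, $\pi_r$, $K_r$ and $\Gamma_r$ are $\partial_u\tau'_r$, $\partial_w\tau'_r$, $\partial_wp'_r$ and $\partial_w\mathrm{tr}(\partial_wp'_r)$. At $w=0$ they equal
\[
-E_{11}(r),\qquad-\int_0^r(u-\rho)^2\psi(\dd E_\rho),\qquad E_{\perp\perp}(r),\qquad-\frac23\int_0^r(u-\rho)\,\dd E_{\perp1}^\top(\rho).
\]
The motion of $z_t$ does not contribute, because the four quantities are constant in $z$ when $J\equiv I$. Derivatives pass to uniform limits of holomorphic maps, so we may let $r\uparrow t$. The derivative of $\mathcal O$ is therefore the pointwise map
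\[
\mathcal LE=\big(-E_{11},\ -2E_{1\perp}-\tfrac43E_{\perp1}^\top,\ E_{\perp\perp}+E_{\perp\perp}^\top,\ -\tfrac23E_{\perp1}^\top\big).
\]
If $E_{\perp\perp}$ is symmetric, then $\norm{\mathcal LE}_\alpha\ge c\norm E_\alpha$.

Each H\"older quotient of $\mathcal O[I+E]-\mathcal LE$ is holomorphic in $E$ and vanishes to second order at $0$. By \eqref{eq:Obound}, these quotients are uniformly bounded on the ball of radius $\eps_0$. Cauchy's estimates give, on the ball of radius $\eps_0/2$,
\[
\norm{\mathcal O[I+E]-\mathcal O[I+\widetilde E]-\mathcal L(E-\widetilde E)}_\alpha\le C\big(\norm E_\alpha+\norm{\widetilde E}_\alpha\big)\norm{E-\widetilde E}_\alpha .
\]
Thus $\mathcal O$ is injective on paths close to $I$ whose block $J_{\perp\perp}$ is symmetric.

For real $J$ close to $I$, the polar decomposition of $J_{\perp\perp}$ gives $R_t\in\mathcal R$ such that $(R_tJ_t)_{\perp\perp}$ is symmetric and $\norm{RJ-I}_\alpha\le C\eps$. Replacing $J$ by $RJ$ leaves $X$ and $\tau_r$ unchanged and rotates $p_r$. So it leaves $U$, $S$ and $\mathcal O$ unchanged. We have shown that there is $\eps_1\in(0,\eps_0)$ such that, for real paths within distance $\eps_1$ of $I$,
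\begin{equation}\label{eq:inj}
\mathcal O[J]=\mathcal O[\widetilde J]\quad\Longrightarrow\quad\widetilde J_tJ_t^{-1}\in\mathcal R\ \text{ for all }t\in[0,1].
\end{equation}

\step{Step 6: The level sets determine $S$.}
Let $J$ be real and $v$-diffusive. Fix $t<1$ and a real $w$, and write $N,K$ for their values at $(t,w)$. For small $\eta$ and $j=0,1,2,3$, define $t_j$ by
\[
U(t_j,w)=U(t,w)+j\eta/N .
\]
By \eqref{eq:holder}, $t_j=t+j\eta+O(\eta^{1+\alpha})$. Let $\Delta^3$ denote the third difference in $j$, and set
\[
Q_\eta=\eta^{-5/2}\Delta^3\Pi(t_j,w).
\]
This row vector is determined by $U$. We claim that
\begin{equation}\label{eq:rough}
Q_\eta=-N^{-1}\psi(\Xi_\eta(t))K+o(1)\qquad\text{as }\eta\to0.
\end{equation}

Take $s=\eta^{7/8}$ and $r=t-s$. The points $z_{t_j}$ are equally spaced in $B_r$, so \eqref{eq:approx} gives
\[
\Delta^3\pi_r(z_{t_j})=O(\eta^3s^{\alpha-1}).
\]
To compute $\Pi(t_j,w)-\pi_r(z_{t_j})$, we sum the first identity of \eqref{eq:recursion} over dyadic steps from $r$ to $t_j$. Consider a step $[a,a']$ with $t_j-a=\varsigma$ and $a'-a=\varsigma/2$. We make three replacements in $f_p(\tau_a,p_a)$:
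\begin{itemize}
\item Replacing $f_p$ by $f_p^{\rm lin}$ costs $O(\varsigma^{2+2\alpha})$, by Step 1.
\item Replacing $\tau_a$ by $t_j$ costs $O(\varsigma^{1+\alpha}\cdot\varsigma^{1+\alpha})$, by \eqref{eq:fg} and \eqref{eq:leaf}.
\item Replacing $p_a$ by $0$ costs $O(\varsigma^{3+\alpha}\cdot\varsigma^{\alpha-1})$, for the same reason.
\end{itemize}
Moreover $J_a^{-1}=J_t^{-1}+O(s^\alpha)$, and $K_a/N_{a'}=K/N+O(s^\alpha)$ by \eqref{eq:approx} and \eqref{eq:holder}. With \eqref{eq:lin}, the increment of $\pi$ over the step is
\[
-\frac1N\,\psi\Big(\int_a^{a'}(t_j-\rho)^2\,\dd J_\rho\,J_t^{-1}\Big)K+O(\varsigma^{2+\alpha}s^\alpha).
\]
We sum over the steps and then replace $t_j$ by $t+j\eta$, which costs $O(s^{1+\alpha}\eta^{1+\alpha})$. This gives
\[
\Pi(t_j,w)=\pi_r(z_{t_j})-\frac1N\,\psi\Big(\int_r^{t+j\eta}(t+j\eta-\rho)^2\,\dd J_\rho\,J_t^{-1}\Big)K+O(s^{2+2\alpha}).
\]
The part of the integral over $[r,t]$ is quadratic in $j$, so $\Delta^3$ removes it. The remaining part has third difference $\eta^{5/2}\Xi_\eta(t)$. Both $3-\frac78(1-\alpha)$ and $\frac78(2+2\alpha)$ exceed $\frac52$, which proves \eqref{eq:rough}.

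By Definition~\ref{def:diff}, for almost every $t$ the averages of $\psi(\Xi_{2^{-i}})^\top\psi(\Xi_{2^{-i}})$ converge to $(1+\frac49)vI$. For these $t$ and every real $w$, \eqref{eq:rough} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:metric}
S(t,w)=\frac{9N^2}{13v}\,\lim_{n\to\infty}\frac1n\sum_{i\le n}Q_{2^{-i}}^\top Q_{2^{-i}},
\end{equation}
where finitely many initial terms are omitted. Since $S$ is continuous in $t$, two $v$-diffusive paths with the same $U$ have the same $S$. By \eqref{eq:observable}, they have the same $\mathcal O$.

\step{Step 7: Layer stripping.}
We return to the real paths of the statement, and constants may now depend on them. We first check that $\tau\wedge T$ is continuous and takes every value in $(0,T)$ on the half-line $(0,\infty)e$.

Lower semicontinuity follows from continuous dependence on the initial condition. Put $n_t=J_t^{-1}e$. For $t$ within a fixed distance of $r$, \eqref{eq:ode} gives
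\[
\frac{\dd}{\dd t}(n_r\cdot X_t)\ge c\,(n_r\cdot X_t)^2 .
\]
So if $n_r\cdot X_r$ is large and positive, then $\tau\wedge T\le r+C/(n_r\cdot X_r)$. Along an exploding solution, $n_r\cdot X_r\to\infty$, by the argument used for \eqref{eq:direction}. This gives upper semicontinuity. It also shows that $\tau(ye)\to0$ as $y\to\infty$. Since $\tau(0)=\infty$, the intermediate value theorem gives the second assertion.

Let $t_*$ be the largest time such that $\widetilde J_tJ_t^{-1}\in\mathcal R$ on $[0,t_*]$, and suppose that $t_*<T$. The two equations have the same flow up to $t_*$. Multiply $\widetilde J$ on the left by a constant element of $\mathcal R$ so that $\widetilde J_{t_*}=J_{t_*}$. This does not change its equation, and it conjugates $\Xi_\eta$ by an orthogonal matrix.

Now restart both equations by \eqref{eq:scaling}, with $r=t_*$ and with $\delta<T-t_*$ a small power of $2$. The new paths are $\delta v$-diffusive and within distance $\eps_1$ of $I$. Let $U,\widetilde U$ be their functions from Step 2. Their explosion times on $[0,1]$ agree on the open set
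\[
\mathcal U'=\{\delta J_{t_*}X_{t_*}:X_0\in\mathcal U,\ \tau(X_0)>t_*\}.
\]

For $t\in(0,1)$, choose $x_t\in(0,\infty)e$ with $\tau(x_t)=t_*+\delta t$, and let $y_t\in\mathcal U'$ be its image. The restarted solution from $y_t$ explodes at time $t$. Since $\norm{\dot X}\le C\norm X^2$, this forces $\norm{y_t}\ge c/t$.

We also have $y_t/\norm{y_t}\to e$ as $t\to0$. This is clear if $t_*=0$. Otherwise the $x_t$ lie in the compact set $\{x\in[0,\infty)e:\tau(x)\ge t_*\}$, whose solutions are uniformly bounded on each interval $[0,t_*-\eta]$. In
\[
X_{t_*}=x_t+\int_0^{t_*}\norm{Y_r}^2n_r\,\dd r,
\]
the diverging mass therefore concentrates at $r=t_*$, and $J_{t_*}n_{t_*}=e$.

It follows that for all small $t$, the point $y_t$ belongs to the open set
\[
\mathcal V=\{\chi^{-1}(u,w):(u,w)\text{ real},\ 0<u<\tfrac12,\ u\norm w<\tfrac1{32}\}.
\]
By \eqref{eq:leaf} at $r=0$ and the intermediate value theorem, each point of $\mathcal V$ satisfies $u=U(t',w)$ for some $t'\in[u/2,2u]$. By Step 2, $t'$ is its explosion time. The same holds for $\widetilde U$. Hence the graphs of $U(t,\cdot)$ and $\widetilde U(t,\cdot)$ coincide in a real neighborhood of $\chi(y_t)$. By analyticity, $U(t,\cdot)=\widetilde U(t,\cdot)$ for all small $t$.

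After decreasing $\delta$, this equality holds for all $t\in(0,1]$. Step 6 and \eqref{eq:inj} now give $\widetilde J_tJ_t^{-1}\in\mathcal R$ on $[t_*,t_*+\delta]$. This contradicts the choice of $t_*$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

Under (iii), the two equations \eqref{eq:ode} coincide on $[0,T]$, which gives (ii). Clearly (ii) implies (i). By Lemma~\ref{lem:aux}, almost surely both Jacobian processes are $v$-diffusive, with the same $v$, on every interval $[0,T]$ allowed in the statement. Proposition~\ref{prop:det} then shows that (i) implies (iii). \qed

\subsubsection{Proof of Corollary~\ref{cor:finite}}

Let $\mathcal T=(\tau(x)\wedge1)_{x\in\mathbb Q^d}$. It determines $\tau\wedge1$, which is continuous by Step 7. Conversely $\mathcal I$ determines equation \eqref{eq:ode}, and hence $\mathcal T$.

Take two copies of $W^A$ that are conditionally independent and identically distributed given $\mathcal T$. Theorem~\ref{thm:main} applies with $T=1$. It shows that the copies have the same process $(J^\top J,J^{-1}\one)$, and the same $J$ if $d=2$. The conditional law of this process given $\mathcal T$ is therefore a point mass, so the process is a measurable function of $\mathcal T$. If $d=2$, we also recover $W^A_t=\int_0^t\dd J_rJ_r^{-1}-\int_0^t\overline A_r\dd r$.

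Now $\mathcal I$ takes values in a separable Banach space and is a measurable function of countably many real variables. It is thus a limit in probability of continuous functions of finitely many of them. Fix one such function whose error exceeds $\epsilon/2$ with probability less than $\epsilon/2$. By Theorem~\ref{thm:clock}, $1-y^{(L)}_i/\lambda\to\tau(x_i)\wedge1$ in probability. The continuous mapping theorem concludes the proof. \qed

\appendix
\section{Auxiliary lemma}

\begin{lem}\label{lem:aux}
Let $v=q_A^2\int_0^3\varphi(y)^2\dd y$. Almost surely, $J$ is $v$-diffusive on $[0,T]$ for every $T\in(0,1]$ with $T<\tau(x_0)$.
\end{lem}

\begin{proof}
By \eqref{eq:pathwise}, $J_t=M_t\nabla_x\xi^{x_0}_t$. The second factor is invertible and $\mathcal C^1$ in $t$. The first is invertible, and it is $\alpha$-H\"older by Kolmogorov's criterion. So $J$ is invertible and $\alpha$-H\"older.

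Fix $t\in(0,1)$. For $\rho\ge t$,
\[
M_\rho M_t^{-1}-I-(W^A_\rho-W^A_t)=\int_t^\rho\dd W^A_r\,(M_rM_t^{-1}-I)+\int_t^\rho\overline A_rM_rM_t^{-1}\dd r .
\]
By Doob's inequality, the supremum of the right-hand side over $\rho\le t+3\eta$ has $L^2$ norm $O(\eta)$. By the Borel--Cantelli lemma, it is almost surely $o(\eta^{1/2})$ along $\eta=2^{-i}$. On $\{t<\tau(x_0)\}$ we also have $J_\rho J_t^{-1}=M_\rho M_t^{-1}+O(\rho-t)$. Integration by parts then gives, almost surely on this event,
\[
\Xi_{2^{-i}}(t)-Z_i\to0,\qquad Z_i:=2^{i/2}\int_t^{t+3\cdot2^{-i}}\varphi\big(2^i(\rho-t)\big)\,\dd W^A_\rho .
\]
By Brownian scaling, $(Z_i)$ is a stationary centered Gaussian sequence, and $\mathrm{vec}\,Z_i$ has covariance $vI_{d^2}$. Its correlations are $O(2^{-|i-j|/2})$, so it is ergodic. The ergodic theorem and the Cauchy--Schwarz inequality give the limit in Definition~\ref{def:diff} at time $t$. By Fubini's theorem, almost surely this limit holds for almost every $t<\tau(x_0)\wedge1$.
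\end{proof}

\end{document}
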